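\documentclass[times]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[algoruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Nf}{\mathcal{N}}
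\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}

\begin{document}

\begin{frontmatter}

\title{Shortest proofs of noncommutative ideal membership with polynomial cofactors are computable only over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An identity $f=\sum_{i=1}^N p_if_{j_i}q_i$ in the free algebra proves that $f$ lies in the ideal $(f_1,\dots,f_r)$, and it does so by invoking the generators $N$ times.
Hofstadler and Verron showed that one can decide whether $N$ summands suffice when the cofactors $p_i,q_i$ are single terms.
We settle the same question for arbitrary polynomial cofactors.

Over a computable field, this problem is decidable if and only if the field is finite.
Over every finite field it is \PSPACE-complete, with $N$ in unary.
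Over every infinite computable field it is undecidable already for two variables, a suitable fixed list of generators, a fixed $N$, and ideal members $f$ of bounded degree.
Equivalence of square matrices over free algebras is undecidable over these fields too.
On the other hand, over any field, a proof with $N$ summands guarantees a derivation, possibly much longer, whose degree is at most $\deg(f)$ or linear in $N$ and in the size of a generator.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many statements about matrices and linear operators can be proven by a computation in the free algebra $K\langle X\rangle$.
The hypotheses become polynomials $f_1,\dots,f_r$, the claim becomes a polynomial $f$, and a \emph{cofactor representation}
\begin{equation}\label{eq:rep}
  f=\sum_{i=1}^N p_i\,f_{j_i}\,q_i,\qquad p_i,q_i\in K\langle X\rangle,
\end{equation}
serves as the proof~\cite{RRH21}.
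Hofstadler and Verron~\cite{HV24} asked how to find the shortest such proofs.
They measure a representation by its \emph{weight}, the number of summands once all cofactors are expanded into terms.
Although ideal membership is undecidable, they show that the existence of a representation of weight at most $N$ is decidable over every computable field.
The reason is a bound on the degree of the cofactors that is linear in $N$.

In this work, we leave the cofactors unexpanded and call the number $N$ in~\eqref{eq:rep} the \emph{length} of the representation.
The length counts how often a hypothesis is applied, with no charge for the ring axioms.
Unlike the weight, it is invariant under changes of variables.
If a representation is stored as one coefficient matrix per generator, with rows and columns indexed by left and right monomial cofactors, then the weight counts the nonzero entries, whereas optimal grouping gives a length equal to the sum of the ranks.

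Our main result is Theorem~\ref{thm:main}, which determines for every computable field $K$ whether the existence of a representation of length at most $N$ can be decided:
\begin{enumerate}
\item If $K$ is finite, the problem is decidable, and it is \PSPACE-complete when $N$ is written in unary.
\item If $K$ is infinite, the problem is undecidable.
This holds for two variables, a suitable fixed list of generators, a fixed $N$, and $f$ of bounded degree.
The ideal in question is generated by one word, so membership itself is trivial.
\end{enumerate}
For $K=\QQ$, the second statement persists if the cofactors may have real or complex coefficients.
The obstacle is therefore not the solution of polynomial equations for the coefficients.
It is that the degree of a shortest proof obeys no computable bound (Corollary~\ref{cor:nobound}).

We also show that a degree bound returns once the length need not be preserved.
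Over any field, if $f$ has a representation of length $N$, then $f$ can be derived from the generators without exceeding degree $\max\{\deg(f),2N\ell\}$, where $\ell$ bounds the number of prefixes of the words in a generator (Theorem~\ref{thm:degree}).
Over a computable field, one can thus always either find some proof or certify that no proof of length $N$ exists.

All these results rest on one observation (Proposition~\ref{prop:euclid}).
The division algorithm for the polynomials $f_{j_i}q_i$ can be tracked by a walk on $N$-tuples in a finite dimensional vector space that depends on the $f_{j_i}$ but not on the cofactors.
Over a finite field, there are finitely many such tuples.
Over an infinite field, the walk can be forced to simulate a counter machine.
The simulation also shows that, over an infinite computable field, no algorithm decides whether two square matrices over a free algebra are equivalent, even when their cokernels are known to be isomorphic (Corollary~\ref{cor:matrices}).

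We are not aware of earlier results on the decidability of the length.
The closest work besides~\cite{HV24} is that of Kharlampovich and Myasnikov~\cite{KM18}, who use Pell equations to prove that general equations in free algebras are undecidable over every field.
Equation~\eqref{eq:rep} is far more special, since each unknown occurs once, and over finite fields it behaves differently.
Its analogue for groups asks whether a word is a product of $N$ conjugates of relators.
That problem is in \NP\ for unary $N$, see~\cite{KLMT10,Iva20}.
In first-order logic, the relation between the number of lines and the size of a proof is studied in~\cite{KP88}, and provability in a given number of lines of the sequent calculus is undecidable~\cite{Bus91}.
In commutative algebra, the existence of a trinomial in an ideal was recently shown to be undecidable~\cite{BHK26}; this concerns short members rather than short certificates.
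The length also supplies the constant in the rank inequalities for matrix evaluations considered in~\cite{Vol24,YY26}.
As for the methods, Proposition~\ref{prop:euclid} refines Cohn's weak algorithm and uses the quotient operators familiar from that theory and from weighted automata~\cite{Coh06,BR11}.
It is similar in spirit to results on Whitehead's algorithm for subgroups of free groups~\cite{CG10,Asc24}.

\section{Preliminaries}

We fix notation and collect some standard facts on one-sided ideals and modules over the free algebra.
A general reference is~\cite{Coh06}.

\subsection{Free algebra}

Let $K$ be a field, $X$ a finite set of letters, and $R=K\langle X\rangle$.
We call $K$ \emph{computable} if its elements can be enumerated and if arithmetic and equality tests are effective.
Words are compared in the degree lexicographic ordering, and $\lm(p)$ is the largest word occurring in $p\ne0$.
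The constant term of $p$ is $p(0)$, and $\deg(0)=-1$.
The degree of a matrix is the largest degree of an entry.
Elements of $R^n$ are columns.
Two matrices $B,C$ are \emph{equivalent} if $C=PBQ$ with invertible $P,Q$.

Every word counts as a prefix and as a suffix of itself.
We write $\Pre(p)$ for the $K$-span of $1$ and of all prefixes of the words occurring in $p$.
For a word $s$, the linear map $p\mapsto p/s$ sends a word $us$ to $u$ and every word not ending in $s$ to $0$.
It acts on matrices entrywise.
For $x\in X$, we have $p/(xs)=(p/s)/x$ and
\begin{equation}\label{eq:quot}
  p=p(0)+\sum_{x\in X}(p/x)x,\qquad (pq)/x=p\,(q/x)+(p/x)\,q(0).
\end{equation}

A family of nonzero polynomials $w_i$ is \emph{suffix-free} if $\lm(w_i)$ is not a suffix of $\lm(w_j)$ for $i\ne j$.
In this case, the words $\lm(p_i)\lm(w_i)$ with $p_i\neq0$ are pairwise different.
Hence, unless all $p_i$ vanish, $\sum_ip_iw_i$ is nonzero, its leading monomial is one of these words, and
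\begin{equation}\label{eq:deg}
  \deg\Big(\sum_i p_iw_i\Big)=\max_{p_i\ne0}\big(\deg(p_i)+\deg(w_i)\big).
\end{equation}

For $w\in R^n$, let $L(w)$ be the left ideal generated by its entries.
The column $w$ is \emph{unimodular} if $L(w)=R$.
It is \emph{reduced} if $w_j/\lm(w_i)=0$ whenever $w_i\ne0$ and $j\ne i$.
The nonzero entries of a reduced column are suffix-free.
A word is \emph{normal} for $w$ if it ends in no $\lm(w_i)$, and $\Nf(w)$ denotes the span of the normal words.

\begin{lemma}\label{lem:division}
Let $w\in R^n$ be reduced.
\begin{enumerate}[(a)]
\item If $u$ is normal and $x\in X$, then $xu$ is normal or equal to some $\lm(w_i)$.
Moreover, $\lm(w_i)\in Kw_i+\Nf(w)$ for $w_i\neq0$.
\item We have $R=\Nf(w)\oplus L(w)$, and every $f\in L(w)$ can be written as $\sum_ip_iw_i$ with $p_i\in\Pre(f)$.
\item If $w$ is unimodular, then one entry is a nonzero constant and the others are zero.
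\end{enumerate}
\end{lemma}

\begin{proof}
The proper suffixes of $xu$ are suffixes of $u$, and all words of $w_i$ other than $\lm(w_i)$ are normal.
This gives (a).
We have $1\in\Nf(w)+\sum_iKw_i$.
So, by (a) and induction on the length, each word $u$ lies in $\Nf(w)+\sum_i\Pre(u)w_i$.
Since a nonzero element of $L(w)$ has a leading monomial that is not normal, (b) follows.
If $1\in L(w)$, then some $w_i$ is a nonzero constant by~\eqref{eq:deg}, and $w_j=w_j/1=0$ for $j\ne i$.
\end{proof}

\subsection{Modules and tuples}

All modules are right $R$-modules.
For $B\in R^{n\times k}$, we set $\coker B=R^n/BR^k$.
The images of the unit vectors form its \emph{standard tuple}.

We regard a tuple $\tau=(\tau_1,\dots,\tau_n)$ in a module as a row.
It generates the submodule $\tau R^n$, and its module of \emph{relations} is $\Rel(\tau)=\{w\in R^n\mid\tau w=0\}$.
We call $\tau$ \emph{reducible} if it has a unimodular relation, and \emph{irreducible} otherwise.
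For $U\in\GL_n(R)$, we have $\Rel(\tau U)=U^{-1}\Rel(\tau)$, so $\tau U$ is reducible if and only if $\tau$ is.

\begin{definition}
A \emph{move} adds to one entry of a tuple an element of the submodule generated by the other entries.
A sequence of moves is \emph{within} a subspace $V$ if all tuples along it have their entries in $V$.
\end{definition}

A move multiplies the tuple on the right by an invertible matrix.

We need one result from Cohn's factorization theory.
An $n\times n$ matrix is \emph{full} if it is not the product of an $n\times(n-1)$ and an $(n-1)\times n$ matrix.
Full matrices over $R$ define injective maps, and their cokernels form an abelian category of $R$-modules in which every object has a finite composition series~\cite[Sec.~3.2]{Coh06}.
For a square matrix $C$, we let $\det C$ denote the determinant of its image over the commutative ring $K[X]$.

\begin{lemma}\label{lem:cohn}
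Let $C=PBQ$ with square matrices of equal size.
If $\det C\ne0$ and $\coker C\cong\coker B$, then $P$ and $Q$ are invertible.
\end{lemma}

\begin{proof}
The matrices $P$, $B$, $Q$, $BQ$ and $C$ have nonzero determinants, so they are full.
We obtain exact sequences
\begin{gather*}
0\to\coker BQ\to\coker C\to\coker P\to0,\\
0\to\coker Q\to\coker BQ\to\coker B\to0.
\end{gather*}
Counting composition factors gives $\coker P=\coker Q=0$.
Thus $P$ and $Q$ are bijective.
\end{proof}

\section{Decidability and complexity}\label{sec:dec}

Let $f_1,\dots,f_r\in R$ be nonzero.
We denote by $\len(f)$ the least length of a representation~\eqref{eq:rep}, with $\len(f)=\infty$ if $f\notin(f_1,\dots,f_r)$.
Since cofactors may be zero, $\len(f)\le N$ holds if and only if $f=PBQ$ for a row $P$, a column $Q$, and one of the matrices $B=\diag(f_{j_1},\dots,f_{j_N})$.

\begin{example}
With the generator $x-1$, the polynomial $x^n-1$ needs weight $n$ but has length $1$.
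For an operator statement, consider the fact that the inverse $b$ of a matrix $a$ is its Moore-Penrose inverse $a^\dagger$.
The optimal weight is $4$ by~\cite{HV24}, while grouping terms gives a representation of length $3$:
\[
b-a^\dagger=(a^\dagger-b)(ab-1)-b(aa^\dagger a-a)b+(ba-1)a^\dagger ab.
\]
\end{example}

In the following problem, polynomials are given as lists of terms whose words are spelled out letter by letter.

\begin{problem}[Representation of bounded length]\label{prob:length}${}$\\
\textsc{Input}: $f,f_1,\dots,f_r\in K\langle X\rangle$ and an integer $N\ge1$ in unary form\\
\textsc{Output}: \textsf{True} if $\len(f)\le N$, otherwise \textsf{False}.
\end{problem}

\begin{theorem}\label{thm:main}
Let $K$ be a computable field.
\begin{enumerate}[(a)]
\item If $K$ is finite, then Problem~\ref{prob:length} is \PSPACE-complete.
It is \PSPACE-hard already for $|X|=2$.
\item If $K$ is infinite and $|X|=2$, then there are $N,\delta\in\NN$ and $f_1,\dots,f_N\in K\langle X\rangle$ with the following properties.
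The ideal $I=(f_1,\dots,f_N)$ is generated by one word, and no algorithm decides, for $f\in I$ of degree at most $\delta$, whether $\len(f)\le N$.
The latter remains true if the cofactors may have coefficients in any prescribed extension field of $K$.
\end{enumerate}
\end{theorem}

In this section, we prove membership in \PSPACE\ and a degree bound that is valid over all fields.
The remaining assertions are proven in Section~\ref{sec:hard}.

\subsection{Closed subspaces}

\begin{definition}
A $K$-subspace $V$ of a module $M$ is \emph{closed} if $\sum_{x\in X}m_xx\in V$ with $m_x\in M$ implies $m_x\in V$ for all $x\in X$.
\end{definition}

\begin{lemma}\label{lem:closed}
Let $B\in R^{n\times k}$, and let $W\subseteq R^n$ be a subspace that contains $W/x$ and the columns of $B/x$ for all $x\in X$.
Then the image of $W$ in $\coker B$ is closed.
\end{lemma}

\begin{proof}
Suppose that $\sum_xu_xx=v+BQ$ with $u_x\in R^n$, $v\in W$ and $Q\in R^k$.
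By~\eqref{eq:quot}, we get $u_x=v/x+(B/x)Q(0)+B(Q/x)\in W+BR^k$.
\end{proof}

Let $V$ be closed and $\tau\in V^n$.
From $\tau w=\tau w(0)+\sum_x\tau(w/x)x$ and induction, we see that
\begin{equation}\label{eq:closed}
  \tau w\in V\quad\Longrightarrow\quad\tau(w/s)\in V\ \text{ for every word }s.
\end{equation}
This lets us reduce a relation of arbitrarily large degree without leaving $V$.

\begin{proposition}\label{prop:euclid}
Let $V$ be closed, $\tau\in V^n$ and $w\in\Rel(\tau)$.
There is $U\in\GL_n(R)$ such that $U^{-1}w$ is reduced and $\tau U$ arises from $\tau$ by moves within $V$.
\end{proposition}

\begin{proof}
If $w$ is not reduced, choose $i$ such that $s=\lm(w_i)$ satisfies $w_j/s\ne0$ for some $j\ne i$.
Then $c=w_i/s$ is the leading coefficient of $w_i$.
Put $r_l=c^{-1}(w_l/s)$ for all $l\ne i$, and replace
\[
\tau_i\ \text{ by }\ \tau_i+\sum_{l\ne i}\tau_lr_l,\qquad\quad
w_l\ \text{ by }\ w_l-r_lw_i\quad(l\ne i).
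\]
This turns $(\tau,w)$ into $(\tau E,E^{-1}w)$ for an invertible matrix $E$.
The new entry of the tuple equals $c^{-1}\tau(w/s)$, which lies in $V$ by~\eqref{eq:closed}.

Whenever $r_l\ne0$, the word $\lm(r_l)s$ disappears from $w_l$, and no larger word is affected.
This happens at least for $l=j$.
As the words are well-ordered, each entry admits only finitely many such changes, so the process terminates.
\end{proof}

Taking $V$ to be the zero module shows that every column becomes reduced after multiplication by a suitable invertible matrix.
Next, we describe the submodule generated by a tuple in $V$.

\begin{lemma}\label{lem:chain}
Let $V$ be closed of finite dimension $d$, and let $\tau\in V^n$.
Let $S_0$ be the $K$-span of the entries of $\tau$, and put $S_{j+1}=V\cap(S_j+\sum_{x\in X}S_jx)$.
\begin{enumerate}[(a)]
\item We have $V\cap\tau R^n=S_d$, and each element of this space is $\tau v$ for some $v$ with $\deg(v)<d$.
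\item The module $\Rel(\tau)$ is generated by relations of degree at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are clear for $\tau=0$, so assume $S_0\ne0$.
By induction on $j$, using~\eqref{eq:quot} and~\eqref{eq:closed}, the space $S_j$ consists exactly of the elements $\tau v\in V$ with $\deg(v)\le j$.
The chain is constant from the first $j$ with $S_j=S_{j+1}$ onwards, and this $j$ is less than $d$.
This proves (a).

Now let $w$ be a relation of degree $m>d$.
For each word $s$ of length $m-d$, part (a) and~\eqref{eq:closed} give $v_s$ with $\tau(w/s)=\tau v_s$ and $\deg(v_s)<d$.
Then $w/s-v_s$ is a relation of degree at most $d$, and $w-\sum_s(w/s-v_s)s$ is a relation of degree less than $m$.
Induction on $m$ yields (b).
\end{proof}

For $B\in R^{n\times k}$, let $W_B\subseteq R^n$ consist of the columns whose $i$th entry lies in $\sum_j\Pre(B_{ij})$ for all $i$.
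Its image $V_B$ in $\coker B$ is finite dimensional, is closed by Lemma~\ref{lem:closed}, and contains the standard tuple $e$.

\begin{corollary}\label{cor:criterion}
A polynomial $f$ is of the form $PBQ$ if and only if there are a tuple $\tau$, obtained from $e$ by moves within $V_B$, a row $p$ with entries in $\Pre(f)$, and $w\in\Rel(\tau)$ with $f=pw$.
In this case, $w$ can be chosen reduced.
\end{corollary}

\begin{proof}
If $f=PBQ$, apply Proposition~\ref{prop:euclid} to the relation $BQ$ of $e$, and put $\tau=eU$ and $w=U^{-1}BQ$.
Then $f=PUw\in L(w)$, and Lemma~\ref{lem:division}(b) provides $p$.
Conversely, write $\tau=eU$ with $U$ invertible.
Then $Uw=BQ$ for some $Q$, and $f=pU^{-1}BQ$.
\end{proof}

\subsection{Finite fields}

If $K$ is finite, so are $V_B$ and $\Pre(f)$, and Corollary~\ref{cor:criterion} leads to Algorithm~\ref{algo:finite}.

\begin{algorithm}
\KwIn{$f,f_1,\dots,f_r\in K\langle X\rangle$ with $K$ finite, $N\ge1$}
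\KwOut{\textsf{True} if $\len(f)\le N$, otherwise \textsf{False}}
\ForEach{$B=\diag(f_{j_1},\dots,f_{j_N})$}{
  \ForEach{tuple $\tau$ reachable from $e$ by moves within $V_B$}{
    \ForEach{row $p$ of $N$ elements of $\Pre(f)$}{
      \lIf{$f=pw$ for some $w\in\Rel(\tau)$}{\Return \textsf{True}}
    }
  }
}
\Return \textsf{False}\;
\caption{Representation of bounded length}\label{algo:finite}
\end{algorithm}

\begin{proposition}\label{prop:pspace}
Algorithm~\ref{algo:finite} is effective and solves Problem~\ref{prob:length}.
Over a finite field, this problem lies in \PSPACE.
\end{proposition}

\begin{proof}
Whether a column belongs to the submodule of a free module generated by some given columns can be tested in polynomial time.
Indeed, consider the columns whose entries are combinations of prefixes of the words in the input.
They form a closed subspace of polynomial dimension, in which Lemma~\ref{lem:chain}(a) reduces the test to linear algebra.

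Store each entry of $\tau$ as a column in $W_B$.
Replacing $\tau_i$ by $\tau_i'$ is a move if and only if $\tau_i'-\tau_i$ lies in the submodule of $R^N$ generated by the other $\tau_l$ and the columns of $B$.
The innermost condition holds if and only if $\binom0f$ lies in the submodule of $R^{N+1}$ generated by the $\binom{\tau_i}{p_i}$ and the columns of $\binom B0$.
So all steps are effective, and correctness is Corollary~\ref{cor:criterion}.

A nondeterministic machine can guess $B$, then the moves one at a time, and finally $p$, while storing at most two tuples.
This needs polynomial space, and Savitch's theorem~\cite{Sav70} finishes the proof.
\end{proof}

\subsection{A degree bound over arbitrary fields}

For $D\in\NN$, let $J_D$ be the smallest subspace of $R$ that contains the generators of degree at most $D$ and that contains $xh$ and $hx$ whenever $x\in X$, $h\in J_D$ and $\deg(h)<D$.
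Thus $J_D$ consists of the polynomials that can be derived without exceeding degree $D$.

\begin{theorem}\label{thm:degree}
Let $K$ be any field, $N\ge1$ and $\ell=\max_j\dim\Pre(f_j)$.
If $\len(f)\le N$, then $f\in J_D$ for $D=\max\{\deg(f),2N\ell\}$.
\end{theorem}

The proof uses two closure properties of $J_D$.

\begin{lemma}\label{lem:J}
If $h\in J_D$ and $p,q\in R$ satisfy $\deg(phq)\le D$, then $phq\in J_D$.
Moreover, every element of degree at most $D$ in the right ideal $J_DR$ lies in $J_D$.
\end{lemma}

\begin{proof}
The first claim follows by expanding $p$ and $q$ into terms.
For the second, consider those leading monomials of elements of $J_D$ that have no other such leading monomial as a prefix.
Choose one element of $J_D$ for each of them, and call the resulting set $G$.
By the first claim, cancelling leading terms with right multiples of $G$ stays inside $J_D$.
Hence $G$ generates $J_DR$.
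If $h=\sum_{g\in G}gq_g$ has degree at most $D$, then so has each $gq_g$, by the mirror image of~\eqref{eq:deg}.
Thus $h\in J_D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Write $f=PBQ$ with $B=\diag(f_{j_1},\dots,f_{j_N})$, and put $d=\dim V_B\le N\ell$.
Call a tuple in $V_B^N$ \emph{good} if the entries of all its relations lie in $J_DR$.
The standard tuple is good, because $\deg(f_j)<\ell\le D$ for all $j$.

Let $\tau$ be good, and let $\tau'$ arise from it by a move $\tau_i'=\tau_i+\sum_{l\ne i}\tau_lr_l$ within $V_B$.
By Lemma~\ref{lem:chain}(a), we may assume $\deg(r_l)<d$.
Take $w'\in\Rel(\tau')$ of degree at most $d$.
Then $w_i=w_i'$ and $w_l=w_l'+r_lw_i'$ for $l\ne i$ define a relation $w$ of $\tau$ of degree at most $2d\le D$.
By Lemma~\ref{lem:J}, its entries lie in $J_D$, and so do $w_i'=w_i$ and $w_l'=w_l-r_lw_i$.
Hence $\tau'$ is good by Lemma~\ref{lem:chain}(b).

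Corollary~\ref{cor:criterion} now gives $f=\sum_ip_iw_i$, where $w$ is a reduced relation of a good tuple.
By~\eqref{eq:deg}, each nonzero summand has degree at most $\deg(f)$.
For these summands, Lemma~\ref{lem:J} shows $w_i\in J_D$ and then $p_iw_i\in J_D$.
\end{proof}

The space $J_D$ is finite dimensional and can be computed by linear algebra, together with cofactor representations for a basis.
This gives the following consequence.

\begin{corollary}
Over a computable field, there is an algorithm that, given $f,f_1,\dots,f_r$ and $N$, either returns a cofactor representation of $f$, possibly of length greater than $N$, or correctly reports that $\len(f)>N$.
\end{corollary}

\section{Encoding computations}\label{sec:hard}

We now show that moves can simulate a machine.
First, we express a computation as a walk on an algebraic set, and this walk as a sequence of moves on a pair of module elements.
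The module that arises has an unstructured presentation, whereas Problem~\ref{prob:length} only involves diagonal matrices.
The main step is to pass to a module $R/gR$ without creating shortcuts for the walk.
Finally, we turn the resulting matrix equation into an equation between polynomials.

\subsection{A reachability problem}

Let $d=d_1+d_2$, and write $K^d=T_1\oplus T_2$ with $T_1=K^{d_1}\times0$ and $T_2=0\times K^{d_2}$.
Two points of a set $Z\subseteq K^d$ are \emph{connected} if they are joined by a sequence of points of $Z$ whose consecutive differences lie in $T_1\cup T_2$.

\begin{problem}[Reachability]\label{prob:reach}${}$\\
\textsc{Input}: commutative equations of degree at most $2$ with zero set $Z\subseteq K^{d_1}\times K^{d_2}$, and points $\xi,\xi^*\in Z$\\
\textsc{Output}: \textsf{True} if $\xi$ and $\xi^*$ are connected, otherwise \textsf{False}.
\end{problem}

\begin{proposition}\label{prop:reach}
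If $K$ is finite, then Problem~\ref{prob:reach} is \PSPACE-hard.
If $K$ is infinite and computable, then there are fixed equations, a fixed $\xi^*\in Z$, a computable sequence of points $\xi^{(n)}\in Z$ and an undecidable set $H\subseteq\NN$ such that, over every extension field of $K$, the points $\xi^{(n)}$ and $\xi^*$ are connected if and only if $n\in H$.
\end{proposition}

\begin{proof}
Consider a graph on $K^m$ whose adjacency relation is reflexive, symmetric, and given by a Boolean combination $\Phi(v,v')$ of polynomial equations.
Introduce an unknown for the result of each arithmetic operation in $\Phi$ and for the truth value of each subformula.
The truth value $\kappa$ of $h\ne0$ is determined by $\kappa=hh'$ and $(1-\kappa)h=0$ with a further unknown $h'$.
Negation and conjunction are given by $1-\kappa$ and $\kappa\kappa'$.
Requiring $\Phi$ to be true, we obtain equations of degree at most $2$ for a set $Z_0$ of triples $(v,v',y)$ that projects onto the adjacency relation.
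Put
\[
Z=\big\{\big(u,(v,v',y)\big)\in K^m\times Z_0\ \big|\ (u_i-v_i)(u_j-v_j')=0\text{ for all }i,j\big\}.
\]
The new equations say that $u\in\{v,v'\}$.
So a point of $Z$ is a vertex together with an edge at that vertex, and two points are connected if and only if their vertices are connected in the graph.
The loop at a vertex $u$ provides a computable point of $Z$ above $u$.
The construction is valid over every extension field, and it takes polynomial time if $K$ is finite.

It remains to give suitable graphs.
We use an observation that goes back to Post~\cite{Pos47}.
Suppose that each vertex has at most one successor, and that two vertices are linked by successor steps taken forwards or backwards.
If the run from one of them terminates, then the run from the other terminates in the same vertex.

\emph{Finite fields.}
Take a deterministic polynomial space Turing machine with a unique accepting configuration, which has no successor.
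Encode its configurations for a given input size as vectors of zeros and ones, join each configuration to its successor, and add all loops.
This graph has a formula $\Phi$ of polynomial size.
The initial and the accepting configuration are connected if and only if the input is accepted.

\emph{Infinite fields.}
Take a deterministic counter machine with counters $0,\dots,r$ and an undecidable halting set $H$, see~\cite{Min67}.
An instruction either halts, or increments a counter, or branches on whether a counter is zero and decrements it if it is not.
We may assume that counter $0$ holds the input and is never incremented, and that the other counters start at zero.
Label the instructions by distinct elements of $K\setminus\{0,1\}$, the first one by $q_0$.

The vertices are the vectors $(q,\alpha,\beta,\gamma,u_0,\dots,u_r)$.
Put $\gamma_0=\alpha$ and $\gamma_i=\gamma$ for $i\ge1$.
The entry $u_i=\gamma_i^{n_i}$ will stand for the counter value $n_i$.
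A vertex can only have a successor if $\alpha\gamma\ne0$ and $q$ labels a nonhalting instruction.
An increment replaces $u_i$ by $\gamma_iu_i$, except that there is no successor if $\gamma_iu_i=1$.
A branching instruction takes the zero branch if $u_i=1$, and otherwise it divides $u_i$ by $\gamma_i$ and takes the other branch.
In both cases, $q$ is updated and all other entries are kept.
We add all loops and join
\begin{itemize}
\item every vertex to its successor;
\item $(0,\alpha,\beta,0,\dots,0)$ to $(q_0,\alpha,\beta,\gamma,\beta,1,\dots,1)$, for all $\alpha,\beta,\gamma$;
\item every vertex with a halting label to the target $(1,0,\dots,0)$.
\end{itemize}
Given $n$, search for $\alpha\in K\setminus\{0\}$ with $\alpha^j\ne1$ for $1\le j\le n$, and start at $(0,\alpha,\alpha^n,0,\dots,0)$.

For any $\gamma$, the run from $(q_0,\alpha,\alpha^n,\gamma,\alpha^n,1,\dots,1)$ follows the machine on input $n$ for as long as it continues.
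Indeed, the conditions $u_i=\gamma_i^{n_i}$ and $\gamma_i^j\ne1$ for $1\le j\le n_i$ are preserved, so all zero tests are answered correctly.
If $n\in H$, a nonzero $\gamma\in K$ whose multiplicative order exceeds the running time gives a path to the target.
Conversely, take a shortest path from the start to the target, over any extension field.
All vertices before the target share the entries $\alpha$ and $\beta$, so the path uses an edge of the second kind only at its beginning.
It therefore links one of the above runs to a vertex with a halting label by successor steps.
By Post's observation, that run reaches a halting label, and $n\in H$.
\end{proof}

\subsection{Translation into moves}

From now on, we fix an instance of Problem~\ref{prob:reach}.
Let $v_1,\dots,v_d$ be the standard basis of $K^d$, and let
\[
V=Kb_1\oplus Kb_2\oplus Kv_0\oplus K^d.
\]
We set $n=d+3$ and write $m=(m_1,\dots,m_n)$ for the basis $(b_1,b_2,v_0,\dots,v_d)$.
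For $\eta\in K^d$, put $\eta_0=1$ and $\hat\eta=v_0+\eta\in V$.

Each equation of $Z$ has the form $\sum_{0\le i\le j\le d}h_{ij}\eta_i\eta_j=0$.
Let $\mathcal S$ be the space of symmetric matrices $Y=(Y_{ij})_{0\le i,j\le d}$ that satisfy the corresponding linear equations $\sum_{i\le j}h_{ij}Y_{ij}=0$.
Then $(\eta_i\eta_j)\in\mathcal S$ if and only if $\eta\in Z$.
Using letters $a_0,\dots,a_d,c_0,\dots,c_d$, we consider the relations
\begin{align}
b_ja_i&=v_i &&\text{for }1\le i\le d\text{ and }v_i\in T_j,\tag{R1}\\
\textstyle\sum_{i,j}Y_{ij}v_ic_j&=Y_{00}(b_1-b_2) &&\text{for }Y\text{ in a fixed basis of }\mathcal S,\tag{R2}\\
\hat\xi^*a_0&=b_1.\tag{R3}
\end{align}
Let $k$ be their number, and write them as $mA=0$, where the columns of the $n\times k$ matrix $A$ are the left-hand sides minus the right-hand sides.
Note that $\deg(A)\le1$ and that $A$ does not depend on $\xi$.

The alphabet $X$ consists of the $a_i$ and $c_j$, a letter $t$ that is needed later, and the entries of
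\[
\bx=(x_1,\dots,x_k),\quad \by=(y_1,\dots,y_k)^T,\quad
\bz=(z_1,\dots,z_n),\quad \bz'=(z_1',\dots,z_n')^T.
\]
We define $M'=\coker(I_n-\bz'\bz\mid A)$ and denote its standard tuple by $m$.
Equivalently, $M'$ has generators $m_1,\dots,m_n,\varepsilon$ subject to (R1)--(R3) and
\begin{align}
\varepsilon z_i&=m_i\qquad\text{for }1\le i\le n,\tag{R4}\\
m\bz'&=\varepsilon.\tag{R5}
\end{align}
In particular, $\varepsilon$ generates $M'$.

\begin{proposition}\label{prop:pair}
Let $\theta=(b_1,\hat\xi)$, regarded as a pair in $M'$.
If $\xi$ and $\xi^*$ are connected, then moves transform $\theta$ into $(0,\hat\xi^*)$.
Otherwise, $\theta$ is irreducible.
\end{proposition}

For the second claim, we need to know which moves are available.
We read the columns of a matrix in $\mathcal S$ as vectors in the span of $v_0,\dots,v_d$.

\begin{lemma}\label{lem:stable}
The space $V'=V\oplus K\varepsilon$ embeds into $M'$ as a closed subspace.
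Suppose that a proper subspace $S$ of $V$ satisfies:
\begin{enumerate}[(i)]
\item if $b_j\in S$, then $T_j\subseteq S$;
\item if $S$ contains all columns of some $Y\in\mathcal S$ with $Y_{00}\ne0$, then $b_1-b_2\in S$;
\item $\hat\xi^*\notin S$.
\end{enumerate}
Then $V'\cap SR=S$ in $M'$.
\end{lemma}

\begin{proof}
In the free module $V'\otimes R$, the left-hand sides of (R1)--(R5) are homogeneous of degree $1$ and linearly independent over $K$, while the right-hand sides have degree $0$.
So a combination of these relations with right coefficients of maximal degree $j\ge0$ has degree $j+1$.
Consequently, $V'$ embeds into $M'$, and each relation of degree at most $1$ is a $K$-linear combination of (R1)--(R5).
The image of $V'$ is closed by Lemma~\ref{lem:closed}.

By Lemma~\ref{lem:chain}(a), it suffices to show that $\sum_{x\in X}s_xx=v\in V'$ with all $s_x\in S$ implies $v\in S$.
This equation is a $K$-linear combination of (R1)--(R5).
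Apart from the relations (R2), no two relations share a letter, so we can inspect them separately.
The relations (R3), (R4) and (R5) cannot occur, since $\hat\xi^*\notin S$, $\varepsilon\notin S$ and $S\ne V$.
By (i), each occurring relation (R1) has its right-hand side in $S$.
The occurring relations (R2) add up to the relation of a single $Y\in\mathcal S$ with columns in $S$, whose right-hand side lies in $S$ by (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
By (R1), we have $T_j\subseteq b_jR$.
For $\eta\in Z$, the relations (R2) give $\hat\eta\sum_j\eta_jc_j=b_1-b_2$.
Thus we can move between $(b_1,\hat\eta)$ and $(b_2,\hat\eta)$ if $\eta\in Z$, and between $(b_j,\hat\eta)$ and $(b_j,\hat\eta')$ if $\eta'-\eta\in T_j$.
If $\xi$ and $\xi^*$ are connected, we reach $(b_1,\hat\xi^*)$, and then $(0,\hat\xi^*)$ by (R3).

Now let $\mathcal C\subseteq Z$ be the set of points connected to $\xi$, and assume $\xi^*\notin\mathcal C$.
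Call a plane $Kb\oplus K\hat\eta$ with $b\in b_1+K(b_1-b_2)$ \emph{admissible} if $\eta\in\mathcal C$, or if $b=b_j$ and $\eta\in\mathcal C+T_j$ for some $j$.
For an admissible plane, $\eta\in Z$ implies $\eta\in\mathcal C$, and in particular $\eta\ne\xi^*$.
The pair $\theta$ is a basis of an admissible plane.
We claim that moves within $V'$ preserve this property.

Such a move keeps one entry $u$ and adds an element of $V'\cap uR$ to the other.
In each of the following cases, we name a space $S\ni u$ as in Lemma~\ref{lem:stable}, so that the added element lies in $S$.
\begin{itemize}
\item Let $u\in Kb$ and $b=b_j$.
Take $S=Kb_j\oplus T_j$.
Condition (ii) holds because a matrix with columns in $T_j$ has $Y_{00}=0$.
The new pair is a basis of $Kb_j\oplus K\hat\eta'$ with $\eta'\in\eta+T_j\subseteq\mathcal C+T_j$.
\item Let $u\in K\hat\eta$ and $\eta\in Z$.
Take $S=K\hat\eta\oplus K(b_1-b_2)$, which contains neither $b_1$ nor $b_2$.
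The new pair is a basis of $Kb'\oplus K\hat\eta$ with $b'\in b+K(b_1-b_2)$, and $\eta\in\mathcal C$.
\item In all other cases, take $S=Ku$, which contains none of $b_1,b_2,\hat\xi^*$.
If a symmetric matrix $Y$ with $Y_{00}\ne0$ has all columns in $S$, then $u\in K\hat\eta$ and $Y=Y_{00}(\eta_i\eta_j)$.
Here $\eta\notin Z$, so $Y\notin\mathcal S$ and (ii) holds.
The new pair is a basis of the same plane.
\end{itemize}
This proves the claim.
If $\theta$ had a unimodular relation, then Proposition~\ref{prop:euclid} and Lemma~\ref{lem:division}(c) would lead, by moves within $V'$, to a pair with a zero entry.
Such a pair is not a basis of a plane.
\end{proof}

\subsection{Passing to a single relation}

We now attach $k$ further generators.
Let
\[
C_0=\begin{pmatrix}I_n-\bz'\bz&A\\ \by\bz&I_k-\by\bx\end{pmatrix},
\qquad
g=(1-\bz\bz')(1-\bx\by)-\bz A\by\in R,
\]
and let $M=\coker C_0$, with standard tuple $(m,m')$.
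Then $M/m'R^k=M'$.
Let $\Theta\in K^{n\times2}$ be the matrix with $m\Theta=(b_1,\hat\xi)$, and consider the tuple $\sigma=(m\Theta,m')$ of $k+2$ elements of $M$.

\begin{proposition}\label{prop:matrix}
One can compute a square matrix $C$ of size $k+2$ and degree at most $5$, not involving $t$, with the following properties.
\begin{enumerate}[(a)]
\item $\coker C\cong R/gR$.
\item If $\xi$ and $\xi^*$ are connected, then $C=P\diag(g,1,\dots,1)\,Q$ for square matrices $P,Q$.
\item Otherwise, there are no row $p$ and column $q$ with $pCq=1$.
\end{enumerate}
For finite $K$, the computation takes polynomial time.
\end{proposition}

We prepare the proof with two lemmas.
The first one reverses the usual linearization of a polynomial by a matrix.

\begin{lemma}\label{lem:cyclic}
The module $M$ is generated by an element $\mu$ with $\Rel(\mu)=gR$.
\end{lemma}

\begin{proof}
Introduce the generators $\nu=m'\by$ and $\mu=m\bz'-\nu$.
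A complete set of relations is then
\[
m=\mu\bz,\qquad \nu=m\bz'-\mu,\qquad m'=\nu\bx-mA,\qquad \nu=m'\by.
\]
The first three eliminate $m$, $\nu$ and $m'$ in turn.
They give $\nu=-\mu(1-\bz\bz')$ and $m'=-\mu\big((1-\bz\bz')\bx+\bz A\big)$.
The last relation becomes $\mu g=0$.
\end{proof}

The second lemma says that the new generators create no shortcuts.

\begin{lemma}\label{lem:rigid}
If $\theta$ is irreducible in $M'$, then $\sigma$ is irreducible in $M$.
\end{lemma}

\begin{proof}
Let $\binom{u}{u'}$ be a nonzero relation of $\sigma$, with $u\in R^2$ and $u'\in R^k$.
We have to show that it is not unimodular.
There are $Q_1\in R^n$ and $Q_2\in R^k$ with
\[
\Theta u=(I_n-\bz'\bz)Q_1+AQ_2,\qquad u'=Q_2+\by(\bz Q_1-\bx Q_2).
\]
Write $u=Uw$ with $U\in\GL_2(R)$ and $w=(w_1,w_2)^T$ reduced, and put $\Nf=\Nf(w)$.
By Lemma~\ref{lem:division}(b), we have $Q_i=q_i+F_iw$, where $q_i$ is a column over $\Nf$ and $F_i$ is a matrix over $R$.
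Then
\begin{equation}\label{eq:G}
Gw=(I_n-\bz'\bz)q_1+Aq_2,\quad\text{where}\quad G=\Theta U-(I_n-\bz'\bz)F_1-AF_2.
\end{equation}

\emph{Step 1: neither column $G_1,G_2$ of $G$ lies in $K\bz'$.}
In $M'$, we have $mG=\theta U$.
If $G_l\in K\bz'$, then the $l$th entry of $\theta U$ lies in $K\varepsilon$, so it is zero or generates $M'$.
In either case, one entry of $\theta U$ is a right multiple of the other.
This is a unimodular relation, contrary to the assumption.
In particular, $G_1$ and $G_2$ are nonzero.

If $q_1=0$ and $q_2=0$, then $Gw=0$, which forces $w=0$ because the nonzero entries of $w$ are suffix-free.
Then $u$, $Q_1$, $Q_2$ and $u'$ all vanish, which we excluded.
Hence $\kappa=\max\{\deg(q_1),\deg(q_2)\}\ge0$.
Applying~\eqref{eq:deg} to the rows of~\eqref{eq:G} gives
\begin{equation}\label{eq:wsmall}
\deg(w)\le\kappa+2.
\end{equation}

\emph{Step 2: if $w_l\ne0$, then $\lm(w_l)$ begins with a letter occurring in $\bz'$ or in $A$.}
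By Lemma~\ref{lem:division}(a), we have $\bz q_1=\zeta+\lambda w$ with $\zeta\in\Nf$ and $\lambda\in K^{1\times2}$.
Since $\deg(A)\le1$, the same lemma gives
\[
q_1-\bz'\zeta+Aq_2=h+\Gamma w
\]
with a column $h$ over $\Nf$ and $\Gamma\in K^{n\times2}$.
Here the column $\Gamma_l$ can be taken to be zero unless $\lm(w_l)$ begins with a letter occurring in $\bz'$ or in $A$.
Equation~\eqref{eq:G} becomes $Gw=h+(\Gamma-\bz'\lambda)w$.
From $\Nf\cap L(w)=0$, we get $h=0$.
As the nonzero entries of $w$ are suffix-free, $G_l=\Gamma_l-\lambda_l\bz'$ whenever $w_l\ne0$.
By Step~1, this implies $\Gamma_l\ne0$, as required.

\emph{Step 3: conclusion.}
By Step~2 and Lemma~\ref{lem:division}(a), left multiplication by the letters of $\bx$, $\by$ and $\bz$ preserves $\Nf$.
The polynomial $\rho=\bz q_1-\bx q_2$ therefore lies in $\Nf$.
It has degree $\kappa+1$, because the letters of $\bz$ and $\bx$ are pairwise different.
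Modulo $L(w)$, the column $u'$ is congruent to $u''=q_2+\by\rho$.
The leading monomials $y_j\lm(\rho)$ of its entries are pairwise different normal words of length $\kappa+2$.
Being normal, they end in no $\lm(w_l)$.
By~\eqref{eq:wsmall}, one of them can be a suffix of $\lm(w_l)$ only if it equals $\lm(w_l)$, which Step~2 excludes.

So the nonzero entries of $w$ and $u''$ form a suffix-free family without constants.
By~\eqref{eq:deg}, the left ideal they generate does not contain $1$.
This is the left ideal generated by the entries of $u$ and $u'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Pass to the basis $b_1,\hat\xi,b_1-b_2,v_1,\dots,v_d$ of $V$ and to a basis of $\mathcal S$ containing $(\xi_i\xi_j)$.
We do so by constant row and column operations on the whole of $C_0$.
Consider the submatrix whose rows belong to $b_1-b_2,v_1,\dots,v_d$, and whose columns belong to the relation $\hat\xi\sum_j\xi_jc_j=b_1-b_2$ and to (R1).
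It equals $-(I+F)$, where $F$ has degree at most $1$ and its nonzero entries lie in the first row, off the diagonal.
As $F^2=0$, this submatrix has the inverse $F-I$.

Let $C$ be its Schur complement, that is, the presentation matrix that remains after eliminating these $d+1$ generators.
It has size $n+k-(d+1)=k+2$ and degree at most $2+1+2$, so it has polynomially many terms.
The remaining generators form $\sigma$.
Thus $\sigma$ generates $M$ and $\Rel(\sigma)=CR^{k+2}$.
Now (a) follows from Lemma~\ref{lem:cyclic}.

Suppose that $\xi$ and $\xi^*$ are connected.
Performing the moves of Proposition~\ref{prop:pair} on the first two entries of $\sigma$ brings the first entry into $m'R^k$.
So the other entries generate $M$, and a further move replaces the first entry by $\mu$.
After that, moves turn all other entries into zero.
Hence $\sigma P=(\mu,0,\dots,0)$ for an invertible $P$, and $\Rel(\sigma)=P\diag(g,1,\dots,1)R^{k+2}$.
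This proves (b).

If $pCq=1$, then $Cq$ is a unimodular relation of $\sigma$.
So (c) follows from Proposition~\ref{prop:pair} and Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{From matrices to polynomials}

Let $\omega$ be a new letter.
For $p\in R$, we write $p(\omega X)$ for the result of substituting $\omega x$ for every $x\in X$, and we define $p(X\omega)$ analogously.
Put $p^\flat=p(\omega X)\,\omega=\omega\,p(X\omega)$, and apply $\flat$ to matrices entrywise.
Then
\begin{equation}\label{eq:flat}
(PBQ)^\flat=P(\omega X)\,B^\flat\,Q(X\omega).
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $B$ and $C$ be arbitrary matrices over a free algebra $R$, and let $f=\sum_{i,j}\alpha_iC_{ij}^\flat\beta_j$ with new letters $\alpha_i,\beta_j$.
Let $\varphi$ be the homomorphism to $K\langle\mathsf a,\mathsf b\rangle$ that sends the $i$th letter of the enlarged alphabet to $\mathsf a\mathsf b^i\mathsf a$, for $i\ge1$.
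The following are equivalent:
\begin{enumerate}[(i)]
\item $C=PBQ$ is solvable over $R$;
\item $f=PB^\flat Q$ is solvable over the enlarged alphabet;
\item $\varphi(f)=P\varphi(B^\flat)Q$ is solvable over $K\langle\mathsf a,\mathsf b\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:flat}, (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii), and call the images of words under $\varphi$ \emph{code words}.
The words in $\varphi(B^\flat)$ are nonempty code words.
If $s$ is a nonempty code word, then $usv$ is a code word exactly when $u$ and $v$ are, because a factor $\mathsf a\mathsf b^i\mathsf a$ of a code word is always one of its blocks.
Deleting from $P$ and $Q$ all terms that are not multiples of code words therefore preserves the equation.
Since $\varphi$ is injective, (ii) follows.

Assume (ii).
The words in $B^\flat$ are nonempty and contain no $\alpha_i$ or $\beta_j$.
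So, for such a word $s$, the word $usv$ begins with $\alpha_i$ exactly when $u$ does, and it ends with $\beta_j$ exactly when $v$ does.
Let $\alpha_iP_i$ be the part of $P$ that begins with $\alpha_i$.
Then $C_{ij}^\flat=P_iB^\flat(Q/\beta_j)$ for all $i,j$.
Substituting $1$ for $\omega$ and $0$ for all $\alpha_i,\beta_j$ gives (i).
\end{proof}

\subsection{Assembling the reduction}\label{sec:assemble}

The entries $1$ in Proposition~\ref{prop:matrix}(b) cannot serve as generators, since they could replace $g$.
We obtain them from coprime polynomials instead, chosen so that every generator has to be used exactly once.

Let $h_1=t,h_2,\dots,h_{k+2}\in K[t]$ be distinct monic irreducible polynomials.
We choose them linear if $K$ is infinite, and of smallest possible degrees if $K$ is finite.
With $C$ from Proposition~\ref{prop:matrix}, put
\[
N=k+3,\quad h=h_1\cdots h_{k+2},\quad \widehat C=\diag(C,h),\quad B_0=\diag(g,h_1,\dots,h_{k+2}).
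\]

\begin{proposition}\label{prop:assemble}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\xi$ and $\xi^*$ are connected;
\item $\widehat C=PBQ$ for some $P$, $Q$ and some diagonal $N\times N$ matrix $B$ with diagonal entries in $\{g,h_1,\dots,h_{k+2}\}$;
\item $\widehat C$ is equivalent to $B_0$.
\end{enumerate}
Whether or not these conditions hold, $\coker\widehat C\cong\coker B_0$.
\end{proposition}

\begin{proof}
By the Smith normal form over $K[t]$, the matrix $B_0$ is equivalent to $\diag(g,1,\dots,1,h)$.
Together with Proposition~\ref{prop:matrix}(a) and (b), this gives the last assertion and shows that (i) implies (ii).

Assume (ii).
The cokernels of $\widehat C$ and $B_0$ remain isomorphic after tensoring with $K[X]$, where they therefore have the same zeroth Fitting ideal.
So $\det\widehat C$ is a nonzero constant multiple of $\bar gh$, where $\bar g$ is the image of $g$ in $K[X]$.
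Setting $\by=0$ shows that $\bar g$ is not constant, and $\bar g$ does not involve $t$.
As $\det B$ divides $\bar gh$, none of the $N$ polynomials $g,h_1,\dots,h_{k+2}$ occurs twice in $B$.
Hence $B$ equals $B_0$ up to the order of the entries, and Lemma~\ref{lem:cohn} gives (iii).

Assume (iii).
Then $\widehat C$ is equivalent to a matrix with an entry $1$.
So $1=pCq+p'hq'$ for a row $p$, a column $q$ and $p',q'\in R$.
Substituting $0$ for $t$ annihilates $h$ and leaves $C$ unchanged.
Proposition~\ref{prop:matrix}(c) now implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the notation of Lemma~\ref{lem:scalar}, take
\[
(f_1,\dots,f_N)=\big(\varphi(g^\flat),\varphi(h_1^\flat),\dots,\varphi(h_{k+2}^\flat)\big),
\qquad f=\varphi\Big(\sum_{i,j}\alpha_i\widehat C_{ij}^{\,\flat}\beta_j\Big).
\]
By that lemma and Proposition~\ref{prop:assemble}, we have $\len(f)\le N$ if and only if $\xi$ and $\xi^*$ are connected.

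If $K$ is finite, the $h_i$ have degree $O(\log k)$ and can be found by trial division.
The whole reduction thus takes polynomial time.
Propositions~\ref{prop:reach} and~\ref{prop:pspace} give (a).

If $K$ is infinite, we use the instances $\xi=\xi^{(n)}$ of Proposition~\ref{prop:reach}.
The number $N$ and the generators do not depend on $\xi$, and $\deg(f)$ is bounded because $\deg(C)\le5$.
All of $f,f_1,\dots,f_N$ lie in the ideal generated by the word $\varphi(\omega)$.
Conversely, applying~\eqref{eq:flat} to a B\'ezout identity for $h_1$ and $h_2$ shows that $\omega=1^\flat$ lies in $(h_1^\flat,h_2^\flat)$.
So $I=(\varphi(\omega))$ and $f\in I$.
Finally, carrying out the construction over an extension field of $K$ produces the same polynomials.
Over each such field, $\len(f)\le N$ is therefore equivalent to $n\in H$.
This proves (b).
\end{proof}

\section{Consequences}

We first return to the degree bound for representations of bounded weight~\cite[Cor.~3.8]{HV24}.
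Over infinite computable fields, it has no counterpart for the length.

\begin{corollary}\label{cor:nobound}
Let $K$, $N$, $\delta$ and $f_1,\dots,f_N$ be as in the proof of Theorem~\ref{thm:main}(b).
There is no algorithm that returns, for every $f$ of degree at most $\delta$, a number $D(f)$ such that $\len(f)\le N$ implies the existence of a representation of length at most $N$ with cofactors of degree at most $D(f)$.
In particular, no such bound depends only on $N$, the generators and $\deg(f)$.
\end{corollary}

\begin{proof}
Suppose that there is such an algorithm, and let $f$ be the polynomial built from $\xi^{(n)}$.
Whether $f$ has a representation of length at most $N$ over the algebraic closure of $K$, with cofactors of degree at most $D(f)$, is a question about finitely many systems of commutative equations over $K$.
It can be decided with Gr\"obner bases.
The answer is positive if $n\in H$, by the choice of $D(f)$.
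It is negative if $n\notin H$, because the reduction is valid over every extension field.
This would decide $H$.
\end{proof}

The results also apply to matrix equations.

\begin{corollary}\label{cor:matrices}
Let $K$ be a computable field.
The solvability of $C=PBQ$, for given matrices $B,C$ over a finitely generated free $K$-algebra, is decidable if and only if $K$ is finite.
If $K$ is infinite, there are a fixed alphabet $X$ and a fixed diagonal matrix $B_0$ over $K\langle X\rangle$ such that equivalence to $B_0$ is undecidable, even among matrices of bounded degree whose cokernel is isomorphic to $\coker B_0$.
\end{corollary}

\begin{proof}
If $K$ is finite, Lemma~\ref{lem:scalar} reduces the question to the case where $C$ is a polynomial.
Corollary~\ref{cor:criterion} and the tests in the proof of Proposition~\ref{prop:pspace} apply to every matrix $B$, so they decide this case.
For infinite $K$, both claims follow from Propositions~\ref{prop:reach} and~\ref{prop:assemble}.
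\end{proof}

\begin{remark}
Square matrices of equal size with isomorphic cokernels have equal ranks at every tuple of matrices over $K$; see~\cite{SV25} for a converse for full matrices over algebraically closed fields of characteristic zero.
Ranks of evaluations therefore never distinguish $\widehat C$ from $B_0$.
\end{remark}

\begin{remark}
The constant $N$ in Theorem~\ref{thm:main}(b) comes from a counter machine, and we have made no attempt to keep it small.
Our reduction also uses several generators, which are neither all homogeneous nor all binomials.
We do not know whether Problem~\ref{prob:length} stays undecidable over $\QQ$ for a single generator, for homogeneous generators, or for the pure difference binomials singled out in~\cite{HV24}.
\end{remark}

\end{document}
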